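# A global separation principle for an age-structured SIRD model with sampled, delayed and noisy death counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaccination of an age-structured Susceptible-Infected-Recovered-Deceased (SIRD) model with positive contact and death rates is studied. Only the cumulative deaths of each class are reported, with a small enough period $h$, a bounded delay $d$ and a known error bound $\delta$. The purpose is to reproduce a given bounded state feedback by output feedback, uniformly in time and in the initial state, even when the disease-free set is unstable. First, an envelope of the infection curve is derived and used to prove a global robustness property. Then, a moving-horizon observer is designed. With known parameters, a $C^2$ law can be reproduced if and only if it is constant on the disease-free set. For the constrained law of Sonveaux, Prieur, Besançon and Winkin, the error is of order $\delta^{1/2}+h+d$, or $\delta^{1/3}+h+d$ if the transmission probability is unknown. For small enough initial infections it is of order $\delta$ in both cases, so that exact reports give exact recovery despite sampling and delay. Finally, provided that this law does vaccinate from the initial states considered, no causal controller achieves better orders.

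## I. Introduction

A vaccination policy that takes age into account usually needs the numbers of susceptible and infected individuals in each class. Health authorities do not observe these numbers. They receive death counts, which are periodic, late and inexact. A natural question is therefore: "how much of the performance of a policy survives when it is driven by such counts alone?"

The closest work is that of Sonveaux, Prieur, Besançon and Winkin [1], who combine a constrained state feedback for an age-structured SIRD model with a high-gain observer. Their main result, [1, Theorem 3], assumes known parameters and exact, continuous measurements. For a large enough gain, it shows that the closed loop converges to a disease-free equilibrium. However, the epidemic also dies out without vaccination. This conclusion therefore does not compare the peak or the death toll with those of the state feedback. Sampled data and parameter identification are left in [1] as perspectives.

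Later work includes predictive control of this model [2] and robust barrier functions for networked SIR models [3], both based on the state. Observers for epidemic models are designed in [4], [5], and delays are compensated by prediction in [6], [7]. For general nonlinear systems, high-gain observers recover the trajectories of a state feedback [8], with extensions to sampling [9] and noise [10]. That theory starts from a stabilizing feedback. Here the disease-free set is unstable under the law of [1] whenever an outbreak is possible. Moreover, the susceptible individuals are unobservable on this set, and trajectories can stay close to it for an arbitrarily long time before the outbreak.

In this paper, a separation principle is proved without any stability assumption. Contact and death rates are assumed positive, as the proof of [1, Theorem 3] also requires. The sampling period must be small enough and the delay bounded. For the law of [1], the distance between the output feedback and state feedback trajectories, over the whole time axis, has the following orders.

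| Transmission probability | Any initial state | Small initial infection |
|---|---|---|
| known | $\delta^{1/2}+h+d$ | $\delta$ |
| unknown, in a known interval | $\delta^{1/3}+h+d$ | $\delta$ |

Each entry is optimal as soon as the law vaccinates from the initial states considered. The first upper bound extends to every $C^2$ law that is constant on the disease-free set, and no other $C^2$ law can be recovered.

Several tools are classical. The observer follows the moving-horizon and set-membership approaches [11]–[13], and the lower bounds use the usual indistinguishability argument [13]. Infections are weighted by a Perron vector, as in [14]. The main new step is Theorem 1, a robustness estimate whose constant does not deteriorate for small or nearly critical outbreaks.

Section II describes the model and the reports, and Section III bounds the infection curve. Section IV studies the robustness and stability of state feedback laws. Section V contains the observer, the main theorem and the lower bounds. Two technical lemmas are proved in the Appendix.

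## II. Model Formulation

The population is split into $n$ age classes of sizes $N_k>0$. As in [1], for $k=1,\dots,n$,

$$
\begin{aligned}
\dot S_k&=-\lambda S_k(BI)_k-p_k\theta_kS_k, &\qquad \dot R_k&=\gamma_{R_k}I_k+p_k\theta_kS_k,\\
\dot I_k&=\lambda S_k(BI)_k-\gamma_kI_k, & \dot D_k&=\gamma_{D_k}I_k,
\end{aligned}\tag{1}
$$

where $B_{kj}=M_{kj}/N_j$ and $\gamma_k=\gamma_{R_k}+\gamma_{D_k}$. Throughout the paper,
$$M_{kj}>0,\qquad \gamma_{D_k}>0,\qquad \gamma_{R_k}\ge0,\qquad p_k\in(0,1].$$
The transmission probability $\lambda$ belongs to a known interval $\Lambda=[\lambda_-,\lambda_+]\subset(0,1]$. It is said to be *known* if $\lambda_-=\lambda_+$. All other parameters are known.

An *input* is a measurable function $\theta$ with values in $[0,\theta_{\sup}]^n$. For every input, the state $x=(S,I,R,D)$ remains in the compact set
$$\mathcal X=\{x\ge0:\ S+I+R+D=N\}.$$
Vector inequalities are componentwise, $|\cdot|$ is the $\ell^1$ norm, and $Q=\prod_k[0,N_k]$.

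For $i=0,1,\dots$, a report $y_i$ is received at time $ih+d$. It satisfies
$$|y_i-D(ih)|\le\delta \tag{2}$$
and is otherwise arbitrary. The numbers $h>0$, $\delta\in[0,|N|]$ and $d\in[0,\bar d]$ are known, where $\bar d$ is any fixed number.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the fixed data above and on the feedback law. They do not depend on time, the initial state, $\lambda\in\Lambda$, the input, the reports, $\delta$, $h$ or $d$. The following consequences of (1) are used repeatedly:
$$c|I|\le(BI)_k\le C|I|,\qquad|\dot I|\le C|I|,\qquad|I(t)|\le e^{C|t-s|}|I(s)|.\tag{3}$$

## III. Dynamical Analysis

This section shows that an outbreak of height $\rho^2$ has a time scale of at most $C/\rho$, whatever the input. For one class near the epidemic threshold, this scaling is visible in the classical $\operatorname{sech}^2$ approximation [15].

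Set $U=\lambda S$, so that $\dot I=A(U)I$ with
$$A(U)=\operatorname{diag}(U)B-\operatorname{diag}(\gamma_k).$$
Let $r(U)$ be the largest real part of an eigenvalue of $A(U)$. Let $\gamma_*=\frac12\min_k\gamma_k$ and
$$\mathcal K=\{U\ge0:\ -\gamma_*\le r(U)\le\max(0,r(N))\}.$$

**Lemma 1.** *The function $r$ is continuous and non-decreasing on $\mathbb R^n_+$, and $\mathcal K$ is compact. On $\mathcal K$, the function $r$ is smooth and has a smooth left eigenvector $w(U)$ with $|w|=1$. Moreover,*
$$w_k\ge c,\qquad \partial r/\partial U_k\ge c,\qquad |U|\ge c\qquad\text{on }\mathcal K .$$
*For each $U\in Q$ there is $U^\sharp\in\mathcal K$ with $U^\sharp\ge U$ and $r(U^\sharp)=\max(r(U),-\gamma_*)$, and $U^\sharp=U$ if $U\in\mathcal K$.*

For a trajectory with $I(0)\ne0$, let $\Phi(t,s)$ be the transition matrix of $\dot z=A(U(t))z$. Define the *envelope*
$$m(t)=|I(0)|\exp\int_0^t\max\{r(U(s)),-\gamma_*\}\,ds .$$

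**Proposition 1.** *For any input, $m$ attains its maximum $\rho^2$ at some time $t_*$, and $0<\rho\le C$. For $0\le s\le t$,*
$$\|\Phi(t,s)\|\le C\frac{m(t)}{m(s)},\qquad|I(t)|\le Cm(t),\qquad m(t)\le e\rho^2e^{-c\rho|t-t_*|}.\tag{4}$$

**Proof.** Let $T\in[0,\infty]$ be the first time at which $r(U(t))\le-\gamma_*$, and set $w(t)=w\big(U(\min(t,T))^\sharp\big)$. Since $U$ is non-increasing, $\ell=\ln m$ is concave and $\int_0^\infty|\dot w|\le C\int_0^\infty|\dot U|\le C$.

Let $z\ge0$ solve $\dot z=A(U)z$ and let $V=w^Tz$. By Lemma 1,
$$\dot V\le(\dot\ell+C|\dot w|)V\ \text{ for a.e. }t,\qquad \dot V\ge(\dot\ell-C|\dot w|)V\ \text{ for a.e. }t<T.$$
The matrix $\Phi$ is non-negative, so the first inequality gives the first two bounds of (4). The second inequality gives $m\le C|I|$ on $[0,T)$. As $m$ decreases after $T$, it follows that $m\le C$. Using Lemma 1 again,
$$\ddot\ell=\sum_k\frac{\partial r}{\partial U_k}\dot U_k\le-c|U||I|\le-cm\quad\text{a.e. on }(0,T).\tag{5}$$
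If $\dot\ell$ were never negative, then $T=\infty$ and $\ddot\ell\le-cm(0)$, a contradiction. Hence $m$ has a maximum at some $t_*\le T$, and $\dot\ell(t_*)(t-t_*)\le0$ for all $t\ge0$.

Consider the interval $J=\{t\ge0:\ell(t)\ge\ell(t_*)-1\}$. If $t\in J$ and $t\le T$, then (5) gives
$$-1\le\ell(t)-\ell(t_*)\le-c\rho^2(t-t_*)^2 .$$
If $t\in J$ and $t>T$, then $T\in J$ and $t-T\le1/\gamma_*$. Since $\rho\le C$, there is a constant $C_0$ such that $|t-t_*|<C_0/\rho$ on $J$. Concavity then yields $\ell(t)-\ell(t_*)\le1-\rho|t-t_*|/C_0$ for all $t\ge0$. $\square$

With the weight $\psi(t)=1+\rho|t-t_*|$, the last bound of (4) implies
$$\psi m\le C\rho^2,\qquad\psi m^{1/4}\le C,\qquad\int_0^\infty\psi m\le C\rho,\qquad\int_0^\infty\psi m^{1/2}\le C.\tag{6}$$
These bounds lead to a second-order Gronwall inequality with a constant independent of $\rho$ and $t_*$. It is related to the classical estimates for Schrödinger equations whose potential has a finite first moment [16].

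**Lemma 2.** *Let $\sigma\ge0$ be continuous on $[0,t_1]$ and let $Y(t)=\int_0^t\sigma$. Let $g\ge0$ be such that $F=\int_0^\infty\psi g$ is finite. If*
$$\sigma(t)\le K\int_0^t\big[m(\sigma+Y)+g\big]\,ds\quad\text{on }[0,t_1],$$
*then $\sigma\le CF$ and $Y\le CF\psi/\rho$ on $[0,t_1]$. The constant depends on $K$ but not on $t_1$.*

## IV. Non-negative bounded state feedback

### A. Admissible laws

A *law* is a Lipschitz map $\kappa:Q\times Q\times\Lambda\to[0,\theta_{\sup}]^n$. The argument $\lambda$ is omitted when it is fixed. The solution of (1) with $\theta=\kappa(S,I,\lambda)$ is denoted by $x^\kappa$, and its input by $\theta^\kappa$.

**Definition 1.** A law is *admissible* if there is $L$ such that, for each $\lambda\in\Lambda$ and all arguments,
$$|\kappa(S,I)-\kappa(S',I')|\le L\big(|I-I'|+|I|\,|S-S'|\big).\tag{7}$$
It is a *threshold law* if, for some $\iota>0$, it vanishes whenever $|I|\le\iota$ or $|S|\le\iota$.

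For an admissible law, $\kappa^0=\kappa(S,0)$ does not depend on $S$. Conversely, a $C^2$ law with this property satisfies $\|\partial_S\kappa\|\le C|I|$ and is admissible. A threshold law is admissible with $\kappa^0=0$. Indeed, $|\kappa(S,I)-\kappa(S',I)|$ is zero for $|I|\le\iota$, and is at most $C\iota^{-1}|I||S-S'|$ otherwise.

The constrained law of [1] is a threshold law. To see this, put $\varphi_k=\lambda S_k(BI)_k$, $f_k=\varphi_k-\gamma_kI_k$ and $\beta_k=\max_j\gamma_j+\sum_jM_{kj}$. For gains $\alpha_k>\gamma_k\beta_k$ and positive constants $\tilde S_k,\tilde I_k,\bar S_k,\bar I_k$, that law reads
$$\kappa_k=\chi_k\min\{\vartheta_k,\theta_{\sup}\},\tag{8}$$
where
$$\chi_k=\frac4\pi\arctan\min\Big\{1,\frac{(S_k-\tilde S_k)_+}{\bar S_k},\frac{(I_k-\tilde I_k)_+}{\bar I_k}\Big\},$$
$$\vartheta_k=\frac{\lambda S_k(Bf)_k-\lambda\varphi_k(BI)_k+\beta_kf_k+\alpha_kI_k}{p_k\varphi_k},$$
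and $\kappa_k=0$ where $\chi_k=0$. As in [1, Theorem 2], the numerator of $\vartheta_k$ is at least $(\alpha_k-\gamma_k\beta_k)I_k$, because $f\ge-(\max_j\gamma_j)I$ and $\lambda(BI)_k\le\sum_jM_{kj}$. Thus $\vartheta_k$ is smooth and positive on the compact box $\{S_k\ge\tilde S_k,\ I_k\ge\tilde I_k\}$. The Lipschitz function $\chi_k$ vanishes outside this box, which proves the claim.

### B. Robustness

A trajectory $x$ with input $\theta$ is compared with the state feedback trajectory that has the same initial state and the same $\lambda$, by means of
$$\mathcal D=\sup_{t\ge0}|x(t)-x^\kappa(t)|+\int_0^\infty|\theta(t)-\theta^\kappa(t)|\,dt .$$

**Theorem 1.** *Let $\kappa$ be admissible, let $K>0$ and $\eta\in[0,K]$, and set*
$$\omega(t,a)=\eta a+\min\{a,\ \eta^2(1+t^{-2})\}.$$
*If a trajectory of (1) satisfies*
$$|\theta(t)-\kappa(S(t),I(t))|\le K\omega(t,|I(t)|)\quad\text{for a.e. }t>0,\tag{9}$$
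*then $\mathcal D\le C\eta$, where $C$ may depend on $K$.*

**Proof.** If $\eta=0$ or $I(0)=0$, then $x=x^\kappa$. Otherwise write $\theta=\kappa(S,I)+\xi(t)\omega(t,|I|)$, with $\xi$ measurable and $|\xi|\le K$. The proof joins $x^\kappa$ to $x$ by a family of closed loops.

*Step 1: the family.* For $\mu\in[0,1]$, let $\kappa^\mu(t,S,I)$ be the vector $\kappa(S,I)+\mu\xi(t)\omega(t,|I|)$ with its components clipped to $[0,\theta_{\sup}]$. These time-varying laws satisfy (7) with a common constant, and
$$|\kappa^\nu-\kappa^\mu|\le K|\nu-\mu|\,\omega(t,|I|).$$
Let $x^\mu$ be the closed-loop solution from $x(0)$, with input $\theta^\mu$. By uniqueness, $x^0=x^\kappa$ and $x^1=x$.

Fix $t_1>0$. On $[0,t_1]$, the ordinary Gronwall inequality shows that $x^\mu$ is Lipschitz in $\mu$, and (3) gives $|I^\mu|\ge e^{-Ct_1}|I(0)|$. Hence there is $\varepsilon>0$, depending on $t_1$ and $I(0)$, such that $|I^\nu|\le2|I^\mu|$ on $[0,t_1]$ whenever $|\nu-\mu|\le\varepsilon$.

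*Step 2: two close members.* Fix such a pair, and let $m,\Phi,\rho,\psi$ be associated with $x^\mu$. Write $\Delta S=S^\nu-S^\mu$, and similarly for the other variables. Set $\sigma=|\Delta S|$ and $Y=\int_0^t\sigma$. Since
$$\Delta\dot I=A(\lambda S^\mu)\Delta I+\lambda\operatorname{diag}(BI^\nu)\Delta S,$$
Proposition 1 gives, on $[0,t_1]$,
$$|\Delta I(t)|\le C\int_0^t\frac{m(t)}{m(s)}\,m(s)\sigma(s)\,ds=Cm(t)Y(t).\tag{10}$$
Put $g(t)=|\nu-\mu|\,\omega(t,|I^\mu(t)|)$. Then (7) gives
$$|\Delta\theta|\le C(|\Delta I|+m\sigma+g).\tag{11}$$
Moreover,
$$\Delta\dot S_k=-\big[\lambda(BI^\nu)_k+p_k\theta^\nu_k\big]\Delta S_k-S^\mu_k\big[\lambda(B\Delta I)_k+p_k\Delta\theta_k\big].$$
The first bracket is non-negative, so $\sigma(t)\le C\int_0^t(|\Delta I|+|\Delta\theta|)$. By (10) and (11), the inequality required in Lemma 2 holds.

It remains to bound $F=\int_0^\infty\psi g$. For $0\le a\le|N|$,
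$$\omega(t,a)\le C\eta\,a^{1/2}+a^{1/4}\min\{|N|,\eta^2t^{-2}\}^{3/4}.$$
The substitution $t=\eta s$ shows that the last factor has integral $C\eta$ over $(0,\infty)$. Therefore (6) gives $F\le C\eta|\nu-\mu|$.

Lemma 2 and (10) now yield $\sigma\le CF$ and $|\Delta I|\le CF\psi m/\rho$. By (6), both $\sup|\Delta I|$ and $\int|\Delta I|$, taken over $[0,t_1]$, are at most $CF$. This bounds $\Delta D$, then $\Delta R$ by conservation, and $\int|\Delta\theta|$ by (11). Thus
$$\sup_{[0,t_1]}|x^\nu-x^\mu|+\int_0^{t_1}|\theta^\nu-\theta^\mu|\le C\eta|\nu-\mu|.$$

*Step 3: summation.* Add these inequalities along a partition of $[0,1]$ of mesh at most $\varepsilon$. The resulting bound $C\eta$ depends neither on $\varepsilon$ nor on $t_1$. Letting $t_1\to\infty$ ends the proof. $\square$

### C. Stability of the disease-free set

The set $\{I=0\}$ is called *stable* for a closed loop if $\sup_t|I(t)|\to0$ as $|I(0)|\to0$, uniformly over its trajectories. Let $N^0_k=N_k$ if $\kappa^0_k=0$, and $N^0_k=0$ otherwise.

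**Proposition 2.** *Fix $\lambda$. For any closed loop whose inputs satisfy $|\theta(t)-\kappa^0|\le C|I(t)|$, the set $\{I=0\}$ is stable if and only if $r(\lambda N^0)\le0$.*

**Proof.** Let $r_0=r(\lambda N^0)$, $w=w((\lambda N^0)^\sharp)$ and $V=w^TI$.

Assume $r_0\le0$, so that $w^TA(\lambda N^0)\le0$. Choose $a>0$ such that $|I|\le a$ implies $\theta\ge\kappa^0/2$. As long as $|I|\le a$, one has $S(t)\le N^0+e^{-ct}N$. Hence $\dot V\le Ce^{-ct}V$ and $|I(t)|\le C|I(0)|$. If $|I(0)|<a/C$, this bound persists for all times.

Assume $r_0>0$, and start from $I(0)=\varepsilon N^0$ and $S(0)=(1-\varepsilon)N^0$, with $\varepsilon>0$ small. Then $|\dot S|\le C|I|$, because $S_k\equiv0$ whenever $\kappa^0_k>0$. Also $\dot V\ge(r_0-C_1|S-N^0|)V$ for some constant $C_1$. Since $V$ is bounded, there is a first time $t_1$ at which $C_1|S-N^0|=r_0/2$. Before that time $\dot V\ge r_0V/2$, so $\int_0^{t_1}V\le2V(t_1)/r_0$. It follows that
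$$\frac{r_0}{2C_1}\le\varepsilon|N|+\frac{C}{r_0}|I(t_1)| .$$
Thus $|I(t_1)|$ does not tend to zero with $\varepsilon$. $\square$

**Remark 1.** For the law (8), $N^0=N$. If $r(\lambda N)>0$, the state feedback loop is therefore unstable. So is the high-gain loop of [1], which coincides with it when the observer is initialized exactly. In that case, the asymptotic stability stated in [1, Theorem 3] has to be read as attractivity. Adding a positive constant to each component of (8), and raising the input bound accordingly, gives an admissible law with $N^0=0$, which is stabilizing.

## V. Observer-based output feedback design

### A. Observer

The next lemma measures the information contained in four reports. Set $q=2$ if $\lambda$ is known, and $q=3$ otherwise.

**Lemma 3.** *There is $h_0\in(0,1]$ with the following property. Let $x$ and $\hat x$ solve (1) in $\mathcal X$ from time $t_0$, with the same input and with parameters $\lambda,\hat\lambda\in\Lambda$. Let $0<s\le h_0$, and assume that $|\hat D-D|\le2\delta$ at the times $t_0+js$, $j=0,1,2,3$. Then, at any time $t\ge t_0$,*
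$$|\hat I-I|+|I|\,|\hat\lambda\hat S-\lambda S|+|I|^2|S|\,|\hat\lambda-\lambda|\le Ce^{C(t-t_0)}\frac{\delta}{s^q}.\tag{12}$$

**Proof.** Let $\hat U=\hat\lambda\hat S$, and define
$$P=\hat I-I,\qquad G_k=(BI)_k(\hat U_k-U_k),\qquad H_k=-(\hat\lambda-\lambda)U_k(BI)_k^2 .$$
Model (1) gives $\dot P=A(\hat U)P+G$ and
$$\tfrac{d}{dt}(\hat U_k-U_k)=-\big[\hat\lambda(B\hat I)_k+p_k\theta_k\big](\hat U_k-U_k)-\hat\lambda U_k(BP)_k-(\hat\lambda-\lambda)U_k(BI)_k .$$
By (3), $|(B\dot I)_k|\le C(BI)_k$, so $|\dot G-H|\le C(|P|+|G|)$. Also $|\dot U_k|\le CU_k$, and $\hat U$ has a bounded derivative. Consequently, almost everywhere,
$$|\ddot P-H|\le C(|P|+|\dot P|),\qquad|\dot H|\le C|H|.\tag{13}$$
The left-hand side of (12) is at most $C(|P|+|\dot P|+|H|)$. By (13) and Gronwall's inequality, it suffices to bound this sum at $t_0$.

Let $E=s|P|+s^2|\dot P|+s^3|H|$ with $s\le1$. By (13), $\dot E\le CE/s$, so $E\le CE(t_0)$ on $[t_0,t_0+3s]$. Using (13) again, $|\ddot P-H(t_0)|\le CE(t_0)/s^2$ on this interval.

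The vector $X$ with components $(\hat D_k-D_k)/\gamma_{D_k}$ satisfies $\dot X=P$. For $j=1,2,3$, Taylor's formula gives
$$\Big|X(t_0+js)-X(t_0)-jsP(t_0)-\frac{j^2s^2}{2}\dot P(t_0)-\frac{j^3s^3}{6}H(t_0)\Big|\le CsE(t_0).$$
The matrix $(j^l/l!)_{1\le j,l\le3}$ is invertible, hence $E(t_0)\le C\delta+CsE(t_0)$. For $h_0$ small enough, $E(t_0)\le C\delta$. Therefore $|P|+|\dot P|\le C\delta/s^2$ and $|H|\le C\delta/s^3$ at $t_0$. Finally, $H=0$ when $\lambda$ is known. $\square$

Let $h\le h_0$. The output feedback applies $\theta=\kappa^0$ on $[0,3h+d)$. When the report $y_i$ with $i\ge3$ arrives, it performs three operations.

1. **Window.** Set $s_i=h\lfloor\min(i/3,\,h_0/h)\rfloor$ and $\tau_i=ih-3s_i$.
2. **Estimation.** Consider the pairs $(\hat x(\tau_i),\hat\lambda)\in\mathcal X\times\Lambda$ whose solution, under the input already applied, has $\hat D$ within $\delta$ of the reports at the four times $\tau_i+js_i$, $j=0,\dots,3$. Select one that minimizes $|\hat I(\tau_i)|$.
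3. **Prediction and control.** Continue $\hat x$ with the applied input up to time $ih+d$. On $[ih+d,(i+1)h+d)$, apply $\theta=\kappa(\hat S,\hat I,\hat\lambda)$ both to $\hat x$ and to the population.

The set in the second operation is compact and contains the true pair, by (2). A minimizer therefore exists, and any choice is allowed. The minimization prevents reporting errors from triggering vaccination against an epidemic that does not exist.

### B. Separation principle

The main result of the paper can now be given.

**Theorem 2.** *Let $0<h\le h_0$. Assume either that $\lambda$ is known and $\kappa$ is admissible, or that $\kappa$ is a threshold law, such as (8). Then the output feedback above has the following properties, for all $x(0)\in\mathcal X$, all $\lambda\in\Lambda$ and all reports satisfying (2).*

*(a) The state converges to a disease-free equilibrium. The set $\{I=0\}$ is stable if and only if it is stable under state feedback, that is, if and only if $r(\lambda N^0)\le0$. For a threshold law, vaccination stops in finite time.*

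*(b) If $\delta=0$ and $I(0)\neq0$, then $\hat x(t)=x(t)$ for all $t\ge3h+d$.*

*(c) With $q=2$ if $\lambda$ is known and $q=3$ otherwise,*
$$\mathcal D\le C\big(\delta^{1/q}+h+d\big).$$

*(d) For a threshold law, there is $a_0\in(0,\iota]$, independent of $\delta$, $h$ and $d\in[0,\bar d]$, such that*
$$|I(0)|\le a_0\quad\Longrightarrow\quad\mathcal D\le C\delta .$$
*In particular, for such initial states and $\delta=0$, the two closed loops coincide.*

**Proof.** Let $t\in[ih+d,(i+1)h+d)$ with $i\ge3$. Then
$$t-\tau_i\le4h_0+\bar d,\qquad \tfrac12\min(ih/3,h_0)\le s_i\le h_0 .\tag{14}$$
By minimality, $|\hat I(\tau_i)|\le|I(\tau_i)|$. Hence (3) gives $|\hat I(t)|\le C_2|I(t)|$ for some constant $C_2\ge1$. By (7), it follows that for all $t\ge0$,
$$|\theta(t)-\kappa^0|\le C|I(t)|,\qquad \epsilon(t):=|\theta(t)-\kappa(S(t),I(t),\lambda)|\le C|I(t)|.\tag{15}$$
For a threshold law, one has in addition
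$$|I(t)|\le\iota/C_2\quad\Longrightarrow\quad\theta(t)=0\ \text{ and }\ \epsilon(t)=0 .\tag{16}$$

Next, on the interval where the $i$th estimate is used,
$$\epsilon(t)\le C\delta/s_i^q .\tag{17}$$
If $\lambda$ is known, this follows from (7), (12) and (14). Otherwise $\kappa$ is a threshold law, and by (16) one may assume $|I(t)|>\iota/C_2$. The identity
$$\hat\lambda(\hat S-S)=(\hat\lambda\hat S-\lambda S)-(\hat\lambda-\lambda)S\tag{18}$$
and (12) then bound $|\hat I-I|$, $|\hat S-S|$ and $|S||\hat\lambda-\lambda|$ by $C\delta/s_i^3$. If $|S|>\iota$, the same bound holds for $|\hat\lambda-\lambda|$. If $|S|\le\iota$, then $\kappa(S,I,\lambda)=\kappa(S,I,\hat\lambda)=0$. In both cases the Lipschitz property of $\kappa$ gives (17).

(a) Either $I\equiv0$, or $I\to0$ by Proposition 1. The other variables are monotone and bounded, so they converge. Since $\theta\to\kappa^0$, the limit satisfies $\kappa^0_kS_k=0$ for all $k$ and is an equilibrium. Proposition 2 applies to both closed loops, by (7) and (15). The last assertion follows from (16).

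(b) By (3), $I(t)\ne0$ for all $t$. Then (12) and (18) give $\hat I=I$ and $\hat S=S$ from time $\tau_i$ on. Since $\hat D(\tau_i)=D(\tau_i)$, it follows that $\hat D=D$ and $\hat R=R$.

(c) Let $\eta=\delta^{1/q}+h+d$, which is bounded by a constant. For $t\le4\eta$, (15) gives $\epsilon(t)\le C\le C\eta^2t^{-2}$. For $t>4\eta$, the latest report satisfies $ih\ge3t/4$. Thus $i\ge3$, and $s_i\ge c\min(t,1)$ by (14). By (17),
$$\epsilon(t)\le C\big(\eta^q+(\eta/t)^q\big)\le C\eta^2(1+t^{-2}).$$
Together with (15), this proves (9). Theorem 1 concludes.

(d) By (3), one can choose $a_0$ so that $|I(0)|\le a_0$ implies $|I(t)|\le\iota/C_2$ for $t\le4h_0+\bar d$. On this interval $\epsilon=0$. At later times the latest report satisfies $ih\ge3h_0$, so $s_i\ge h_0/2$. By (16) and (17), $\epsilon(t)\le C\delta|I(t)|$ for all $t$. Theorem 1 applies with $\eta=\delta$. $\square$

**Remark 2.** The peaks $\max_t|I(t)|$ of the two loops differ by at most $\mathcal D$, and so do their death tolls. A peak reduction or a capacity bound achieved with some margin by the state feedback is thus inherited by the output feedback, as soon as the bound in (c) or (d) is below that margin.

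### C. Optimality

A *causal controller* is any rule that produces an input whose value at time $t$ depends only on $t$ and on the reports received up to $t$. For $\mathcal X_0\subset\mathcal X$, define the best achievable error
$$\mathcal E(\mathcal X_0)=\inf_{\text{causal controllers}}\ \sup\ \sup_{t\ge0}|x(t)-x^\kappa(t)|,$$
where the middle supremum is over $x(0)\in\mathcal X_0$, $\lambda\in\Lambda$ and reports satisfying (2).

**Theorem 3.** *Let $\kappa$ be a law and let $0<h\le h_0$.*

*(a) Assume that $\kappa_k(S,I,\lambda)\ne\kappa_k(S',I,\lambda')$ for some $k$ and some arguments with $S+I\le N$, $S'+I\le N$ and $S_k,S_k'>0$. Then*
$$\mathcal E(\mathcal X)\ge c(\delta^{1/2}+h+d).$$
*If these arguments satisfy $\lambda S=\lambda'S'$, then $\mathcal E(\mathcal X)\ge c(\delta^{1/3}+h+d)$. If they satisfy $I=0$, then $\mathcal E(\mathcal X)\ge c$.*

*(b) Let $\kappa$ be a threshold law. Assume that some state feedback trajectory with $|I(0)|<a_0$ vaccinates, in the sense that $\theta^\kappa_k(t_1)S^\kappa_k(t_1)>0$ for some $k$ and $t_1$. Then*
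$$\mathcal E(\{x\in\mathcal X:|I|\le a_0\})\ge c\delta .$$

**Proof.** Consider two pairs $(x(0),\lambda)$ and $(x'(0),\lambda')$ in $\mathcal X_0\times\Lambda$ with $S_k(0),S'_k(0)\ge c$, and a time $t_1\le C$. Suppose that, under any common input,
$$|D(ih)-D'(ih)|\le\delta\quad\text{whenever }ih+d<t_1 .\tag{19}$$
Run any causal controller on the first pair with exact reports. By (19), the reports received before $t_1$ are also valid for the second pair. They produce the same input $\theta$ on $[0,t_1)$.

The first equation of (1) gives
$$p_k\int_0^{t_1}(\theta_k-\theta^\kappa_k)=\ln\frac{S^\kappa_k(t_1)}{S_k(t_1)}+\lambda\int_0^{t_1}\big(B(I^\kappa-I)\big)_k .$$
Since inputs are bounded, both $S_k(t_1)$ and $S^\kappa_k(t_1)$ are at least $c$. The right-hand side is therefore at most $C\sup_t|x-x^\kappa|$ in absolute value. The same holds for the second pair, whose state feedback input is denoted by $\theta'^\kappa$. Subtracting the two identities gives
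$$\mathcal E(\mathcal X_0)\ge c\,\Big|\int_0^{t_1}(\theta^\kappa_k-\theta'^\kappa_k)\Big| .\tag{20}$$

(a) Start from $(S,I)$ and $(S',I)$, with $D(0)=D'(0)=0$. The two death curves have the same initial value and slope. If $\lambda S=\lambda'S'$, they also have the same initial second derivative. Their second derivatives are bounded and Lipschitz, uniformly in the input. Hence $|D(t)-D'(t)|\le Ct^l$, with $l=2$ in general and $l=3$ if $\lambda S=\lambda'S'$.

Take $t_1=c_1(\delta^{1/l}+h+d)$ with $c_1\le1/2$. If $i\ge1$ and $ih+d<t_1$, then $ih\le2c_1\delta^{1/l}$. So (19) holds for $c_1$ small. For $c_1$ small, the continuous function $\theta^\kappa_k-\theta'^\kappa_k$ also keeps its sign and half of its initial size on $[0,t_1]$. Then (20) gives $\mathcal E(\mathcal X)\ge ct_1$.

If $I=0$, both death curves vanish identically, and $t_1$ can be taken to be a small constant.

(b) Use the given trajectory and its time shift. That is, take $\lambda'=\lambda$ and $x'(0)=x^\kappa(\varepsilon)$ with $\varepsilon=c_1\delta$. For $c_1$ small, $|I^\kappa|<a_0$ on $[0,\varepsilon]$, so $\theta^\kappa=0$ there. Under a common input, Gronwall's inequality gives $|x-x'|\le C\varepsilon\le\delta$ on $[0,t_1]$, which proves (19). Finally,
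$$\int_0^{t_1}(\theta'^\kappa_k-\theta^\kappa_k)=\int_{t_1}^{t_1+\varepsilon}\theta^\kappa_k\ge c\varepsilon,$$
and (20) concludes. $\square$

The law (8) satisfies the assumption of part (a) unless it vanishes on $\mathcal X$. Indeed, in the non-trivial case $\tilde S_k+\tilde I_k<N_k$ for some $k$. Take $I_k$ and $S_k$ slightly above their thresholds, and $S'=\zeta S$ with $0<\zeta S_k<\tilde S_k$. If $\lambda$ is unknown, the choice $\lambda=\lambda_-$, $\lambda'=\lambda_+$ and $\zeta=\lambda_-/\lambda_+$ also gives $\lambda S=\lambda'S'$. Together with part (b), this proves the optimality announced in the Introduction.

**Corollary 1.** *Let $\lambda$ be known and let $\kappa$ be a $C^2$ law. Then $\mathcal E(\mathcal X)\to0$ as $(\delta,h,d)\to0$ if and only if $\kappa(S,0)$ does not depend on $S$.*

**Proof.** If $\kappa(\cdot,0)$ is constant, then $\kappa$ is admissible and Theorem 2(c) applies. Otherwise, by continuity, $\kappa(\cdot,0)$ takes different values at two points with positive entries. Theorem 3(a) then applies with $I=0$. $\square$

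## VI. Conclusion and perspectives

For the age-structured SIRD model with positive contact and death rates, the convergence result of [1] was strengthened, with a different observer, into recovery of the whole state feedback trajectory. The estimate is uniform in time and in the initial state. It allows sampled, delayed and noisy reports and, for threshold laws, an unknown transmission probability. Matching lower bounds were obtained.

Several questions remain. The constants, including $h_0$ and $a_0$, were not optimized, and their values for real epidemics call for a numerical study. The observer solves a finite-dimensional problem that need not be convex, so a recursive version with the same guarantees would be useful. Contact matrices with zero entries, long sampling periods and loss of immunity are not covered.

## Appendix: Proofs of the technical lemmas

**Proof of Lemma 1.** The following facts on matrices with non-negative off-diagonal entries are used [17]. The largest real part of the eigenvalues is itself an eigenvalue, with non-negative left and right eigenvectors. It is continuous and non-decreasing in the entries, and it is at least every diagonal entry. If the matrix is irreducible, this eigenvalue is simple and all the others have smaller real parts.

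In particular $r(U)\ge U_kB_{kk}-\gamma_k$, so $\mathcal K$ is compact. Since $r(0)=-2\gamma_*$, the origin is not in $\mathcal K$, and $|U|\ge c$ there. If $U\in Q\setminus\mathcal K$, then $r(U)<-\gamma_*$. The intermediate value theorem provides $U^\sharp$ on the half-line $U+a(1,\dots,1)$, $a\ge0$.

Let $U\in\mathcal K$. If $U_k=0$, the $k$th row of $A(U)$ has $-\gamma_k$ as its only non-zero entry. The spectrum thus consists of these numbers and of the spectrum of the irreducible block indexed by $\{k:U_k>0\}$. Since $r(U)>-\min_k\gamma_k$, the eigenvalue $r(U)$ is simple and strictly dominant in real part. Hence $r$ is smooth near $U$, and so are its left and right eigenvectors $w$ and $v$, normalized to have sum one.

In the identity
$$(r+\gamma_j)w_j=\sum_kw_kU_kB_{kj},$$
the right-hand side is either positive for all $j$ or zero for all $j$. The second case would give $w=0$. So $w$ has positive entries, and $w_j\ge c$ by compactness. Finally, the derivative of a simple eigenvalue is
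$$\frac{\partial r}{\partial U_k}=\frac{w_k(Bv)_k}{w^Tv}\ge c .\qquad\square$$

**Proof of Lemma 2.** Let $Z$ be the right-hand side of the assumed inequality. It is non-decreasing, $\sigma\le Z$, and
$$\dot Z\le Km(Z+Y)+Kg .$$

For $t\le\min(t_*,t_1)$, set $W=\psi Z+\rho Y$. Since $\dot\psi=-\rho$ and $\dot Y\le Z$,
$$\dot W\le\psi\dot Z\le K(1+\rho^{-1})\psi m\,W+K\psi g .$$
By (6) and $\rho\le C$, the coefficient of $W$ has integral at most $C$. Hence $W\le CF$, which gives both bounds on this interval.

For $t_*\le t\le t_1$, the monotonicity of $Z$ gives
$$Y(t)\le Y(t_*)+(t-t_*)Z(t)\le\frac{CF+\psi(t)Z(t)}{\rho}.$$
Therefore
$$\dot Z\le Km(1+\psi/\rho)Z+CFm/\rho+Kg .$$
By (6), the functions $m(1+\psi/\rho)$ and $m/\rho$ have integrals at most $C$. Since $Z(t_*)\le CF$ and $\int g\le F$, Gronwall's inequality gives $Z\le CF$. The bound on $Y$ follows. $\square$
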